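# A Short Proof of the Sample Complexity of Policy Mirror Descent for Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arda and Eryilmaz proved high-probability, last-iterate guarantees for policy mirror descent (PMD) in ergodic average-reward Markov decision processes (MDPs). Their sample complexities scale as $|\mathcal S|t_{\rm mix}^3+|\mathcal S||\mathcal A|t_{\rm mix}^2$ with a tabular critic and as $d\,t_{\rm mix}^3$ under linear function approximation (LFA). We give a shorter proof of both guarantees, for the same algorithms and under the same hypotheses. A telescoping sum that holds along every sample path replaces the covariance analysis of stochastic gradient descent (SGD). One coupling turns the trajectory into an independent sample with a few altered entries. Centering the critic's error removes the need to analyze the estimate of the average cost.

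## 1 Introduction

PMD alternates between a critic, which evaluates the current policy from samples, and an actor, which improves it. The main result of Arda and Eryilmaz [1] bounds the number of transitions this loop needs in the average-reward setting. It has a tabular form (their Theorem 4.9) and an LFA form (their Theorem 5.10).

Most of their proof concerns the critics. The LFA critic is the harder one: it runs SGD on dependent data, with biased labels and a misspecified model. Its error must be small with high probability, and the condition number of the features must stay out of the leading term. We show that a few short arguments meet all of these requirements.

**Contributions.**

- **A pathwise bound for SGD.** The factor $d$ is the squared Frobenius norm of the identity matrix, which bounds a telescoping sum. We never track the covariance of the iterates (Lemma 5.3).
- **One treatment of dependence.** With high probability, the data of all $R$ SGD runs differ from an independent sample in fewer than $R/4$ entries. The critic tolerates this many changes (Lemma 5.4).
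- **Centered errors.** The actor ignores errors that depend only on the state. This removes one of the three estimation problems in the tabular proof and reduces the LFA change of measure to Cauchy–Schwarz.
- **Full strength.** Theorems 4.4 and 5.5 are the two guarantees of [1], with no logarithmic factor lost. We also recover their two linear convergence theorems, with the LFA error floor halved.

We do not revisit the lower bounds of [1], which these theorems do not use.

## 2 Related work

The proof in [1] is the only earlier proof of these theorems that we know. Li, Wu and Lan [2] obtain guarantees in expectation with larger mixing-time factors. Lee, Ryu and Aggarwal [3] treat tabular, weakly communicating MDPs. The actor recursion is Xiao's argument [4], extended to LFA by Yuan et al. [5] and to average reward in [1]. We include it for completeness and claim no novelty for it.

Jain et al. [6] give a short analysis of tail-averaged SGD through its stationary covariance. Quoting their bound here would cost an extra factor $d$ in the misspecification term. We do keep their bias–variance split and averaging step, as [1] does. Meterez et al. [7] simplify related bounds for overparameterized regression. The telescoping identity we use is classical for the least-mean-squares and Kaczmarz algorithms [8, 9], and a matrix version is used for SGD in [10].

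Coupling a thinned chain with an independent sample is standard [11, 12], as is the tolerance of median-type estimators to outliers [13]. The selection argument is due to Hsu and Sabato [14], and the matrix concentration argument to Ahlswede and Winter [15]. Centering is the familiar invariance of policy gradients under baselines [16]. Our contribution is the use of these ideas to remove the steps listed in Table 1.

**Table 1.** Comparison of the two proofs.

| Step | Arda and Eryilmaz [1] | This paper |
|---|---|---|
| SGD noise | An operator on positive semidefinite matrices and two covariance recursions | One scalar telescoping sum and a geometric series |
| Dependent data | A coupling for each run, an almost-sure bound on the iterates, and matrix concentration for dependent samples | One coupling and a count of altered samples |
| Rollouts | A covariance lemma, with head and tail bounded separately | One weighted sum |
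| Average cost | Its own bias and concentration bounds | Not needed |
| Change of measure | Two auxiliary distributions, Jensen and Cauchy–Schwarz | Cauchy–Schwarz |

## 3 Problem setup and preliminaries

Let $(\mathcal S,\mathcal A,P,c)$ be a finite MDP with costs in $[0,1]$. A policy $\pi$ assigns an action distribution $\pi_s$ to each state and induces a state kernel $P_\pi$. We write $z=(s,a)$ for a state–action pair, and $\widetilde O$ hides polylogarithmic factors.

**Assumption 3.1 (Ergodicity).** Every $P_\pi$ is irreducible and aperiodic.

This assumption is in force throughout. Let $d^\pi$ be the stationary distribution, $\nu^\pi(s,a):=d^\pi(s)\pi_s(a)$, and $\rho(\pi):=\mathbb E_{\nu^\pi}c$. Fix a minimizer $\pi^\star$ of $\rho$.

**Fact 3.2 (Uniform mixing).** We have $\inf_{\pi,s}d^\pi(s)>0$. There is an integer $t_{\rm mix}\ge1$ such that $\|P_\pi^{t_{\rm mix}}(\cdot\mid s)-d^\pi\|_{\rm TV}\le1/4$ for all $\pi$ and $s$. For any such integer and any initial distribution $\mu_0$,
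$$\|\mu_0P_\pi^k-d^\pi\|_{\rm TV}\le2^{-\lfloor k/t_{\rm mix}\rfloor}.\tag{1}$$

For a trajectory $z_0,z_1,\dots$ that follows $\pi$ after $z_0$, define
$$Q^\pi(z):=\sum_{k\ge0}\mathbb E[c(z_k)-\rho(\pi)\mid z_0=z],\qquad h^\pi(s):=\langle Q^\pi_s,\pi_s\rangle .$$
By (1), the series converges and $|h^\pi|\le2t_{\rm mix}$. Conditioning on the first transition gives
$$Q^\pi(s,a)=c(s,a)-\rho(\pi)+P(\cdot\mid s,a)h^\pi.\tag{2}$$
Integrating (2) against $\nu^{\pi'}$ and using stationarity gives the performance difference identity
$$\rho(\pi')-\rho(\pi)=\mathbb E_{s\sim d^{\pi'}}\langle Q^\pi_s,\pi'_s-\pi_s\rangle.\tag{3}$$

### 3.1 Policy mirror descent

Let $D$ be the Bregman divergence of a Legendre function. From a policy $\pi^0$ with full support, and given critics $\tilde Q^t$, PMD sets
$$\pi^{t+1}_s\in\arg\min_p\bigl\{\eta_t\langle\tilde Q^t_s,p\rangle+D(p,\pi^t_s)\bigr\},$$
where $p$ ranges over action distributions. The standard three-point inequality [4, Lemma 6] states that, for every such $p$,
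$$\eta_t\langle\tilde Q^t_s,\pi^{t+1}_s-p\rangle\le D(p,\pi^t_s)-D(p,\pi^{t+1}_s).\tag{4}$$

Superscripts $t$ and $\star$ refer to $\pi^t$ and $\pi^\star$. Put
$$\Delta_t:=\rho(\pi^t)-\rho(\pi^\star),\qquad \chi_t:=\max_s\frac{d^\star(s)}{d^t(s)},\qquad D^\star_t:=\mathbb E_{s\sim d^\star}D(\pi^\star_s,\pi^t_s).$$
We assume $D_0^\star<\infty$. By (4), every $D_t^\star$ is then finite.

### 3.2 Master recursion for inexact PMD

Define the *centered error* of the critic and two of its averages:
$$e^t(s,a):=(\tilde Q^t-Q^t)(s,a)-\langle\tilde Q^t_s-Q^t_s,\pi^t_s\rangle,\qquad A_t:=|\mathbb E_{\nu^{t+1}}e^t|,\qquad B_t:=|\mathbb E_{\nu^\star}e^t|.$$
These $A_t$ and $B_t$ equal those of [1]. Adding a function of the state to $\tilde Q^t$ does not change $e^t$.

**Lemma 3.3 (Master recursion).** Suppose $A_t\le\bar A$ and $B_t\le\bar B$ for all $t$.

(i) Suppose $\chi_t\le\bar\chi$ and $\eta_t\ge\frac{\bar\chi}{\bar\chi-1}\eta_{t-1}$ for all $t\ge0$, where $\bar\chi>1$ and $\eta_{-1}>0$. With $\Psi_t:=\Delta_t+D_t^\star/(\eta_{t-1}\bar\chi)$, every $T\ge0$ satisfies
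$$\Delta_T\le\bar\chi\bar A+\bar B+(1-1/\bar\chi)^T\Psi_0 .$$
This conclusion uses the error bounds only for $t<T$.

(ii) Suppose $\eta_t/\eta_{t-1}\to\infty$, and let $\chi:=\limsup_t\chi_t$. For every $\zeta>0$,
$$\limsup_{t\to\infty}\bigl(\Delta_t-(\chi+\zeta)\bar A-\bar B\bigr)_+^{1/t}\le1-\frac1{\chi+\zeta}.$$

Both sample complexity theorems run the actor for
$$T:=\bigl\lceil\bar\chi\log\max\{e,\,2\Psi_0/\varepsilon\}\bigr\rceil\tag{5}$$
iterations. By part (i), $\Delta_T\le\varepsilon$ whenever the error floor $\bar\chi\bar A+\bar B$ is at most $\varepsilon/2$.

## 4 Analysis in the tabular setting

### 4.1 Linear convergence with inexact updates

Call $\tilde Q$ *$\varepsilon_Q$-accurate* for $\pi$ if some function $b$ of the state satisfies $|\tilde Q(s,a)-Q^\pi(s,a)-b(s)|\le\varepsilon_Q$ for all $(s,a)$. The centered error is then at most $2\varepsilon_Q$ in absolute value, which proves the following theorem. The case $b=0$ is Theorem 4.2 of [1].

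**Theorem 4.1 (Tabular linear convergence).** If each $\tilde Q^t$ is $\varepsilon_Q$-accurate for $\pi^t$, then Lemma 3.3 applies with $\bar A=\bar B=2\varepsilon_Q$.

### 4.2 Sample complexity

Both critics of [1] sum the costs of a rollout $z_0,\dots,z_{H-1}$ after subtracting from each the mean of the last $H-\tau$ costs. The resulting *label* is
$$Y=\sum_{k<\tau}c(z_k)-\frac{\tau}{H-\tau}\sum_{\tau\le k<H}c(z_k).$$

**Lemma 4.2 (Labels).** If $1\le\tau\le3H/4$, then $|Y|\le\tau$ and
$$\bigl|\mathbb E[Y\mid z_0]-Q^\pi(z_0)\bigr|\le16\,t_{\rm mix}2^{-\tau/t_{\rm mix}},\qquad \mathbb E[Y^2\mid z_0]\le36Ht_{\rm mix}.$$

For an accuracy $\varepsilon'\in(0,1)$, the bias is therefore at most $\varepsilon'/3$ when
$$t_{\rm mix}\log_2(48t_{\rm mix}/\varepsilon')\le\tau\le3H/4.\tag{6}$$
This allows $H=\widetilde O(t_{\rm mix})$.

The tabular critic uses a generative model. At each state $s$, it draws $B$ independent rollouts with first action from $\pi_s$. It lets $\hat h(s)$ be their mean label, clipped to $[-2t_{\rm mix},2t_{\rm mix}]$, and $\hat\rho_s$ their mean cost over the last $H-\tau$ steps. For each $(s,a)$, it then draws $n$ fresh states $s'_j\sim P(\cdot\mid s,a)$ and returns
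$$\widehat Q(s,a):=c(s,a)-\hat\rho_s+\frac1n\sum_{j=1}^n\hat h(s'_j).$$

**Lemma 4.3 (Tabular critic).** Let $\varepsilon_Q,\delta\in(0,1)$. Suppose (6) holds at accuracy $\varepsilon_Q$ and
$$B\ge\frac{700Ht_{\rm mix}}{\varepsilon_Q^2}\log\frac{4|\mathcal S|}{\delta},\qquad n\ge\frac{72t_{\rm mix}^2}{\varepsilon_Q^2}\log\frac{4|\mathcal S||\mathcal A|}{\delta}.$$
Then $\widehat Q$ is $\varepsilon_Q$-accurate for $\pi$ with probability at least $1-\delta$.

The explicit parameters in Appendix C of [1] satisfy these conditions.

**Theorem 4.4 (Tabular sample complexity).** Let $\varepsilon,\delta\in(0,1)$, and assume the mismatch and step-size conditions of Lemma 3.3(i). Run PMD for the $T$ iterations in (5), using the critic of Lemma 4.3 at accuracy $\varepsilon_Q=\varepsilon/(4(\bar\chi+1))$ and confidence $\delta/T$. Then $\Delta_T\le\varepsilon$ with probability at least $1-\delta$, and
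$$N=\widetilde O\!\left(\frac{(|\mathcal S|t_{\rm mix}^3+|\mathcal S||\mathcal A|t_{\rm mix}^2)\,\bar\chi^3}{\varepsilon^2}\right)$$
generative-model transitions suffice.

## 5 Analysis under linear function approximation

### 5.1 Linear convergence with inexact updates

Now $\tilde Q^t(z)=\phi_z^\top w_t$ for features $\phi_z\in\mathbb R^d$. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and set $\Sigma_t:=\mathbb E_{\nu^t}[\phi\phi^\top]$ and $\|w\|_\Sigma^2:=w^\top\Sigma w$. Let $w_t^\star$ minimize $\|\phi^\top w-Q^t\|_{\nu^t}$.

**Assumption 5.1 (Approximation and mismatch).** Almost surely, for all $t$, the measures $\nu^{t+1}$ and $\nu^\star$ are absolutely continuous with respect to $\nu^t$, and
$$\|\phi^\top w_t^\star-Q^t\|_{\nu^t}\le\varepsilon_{\rm app},\qquad\|\nu^{t+1}/\nu^t\|_{\nu^t}^2\le C_+,\qquad\|\nu^\star/\nu^t\|_{\nu^t}^2\le C_\star .$$

**Theorem 5.2 (LFA linear convergence).** Under Assumption 5.1, if $\|w_t-w_t^\star\|_{\Sigma_t}\le\varepsilon_{\rm stat}$ for each $t$, then Lemma 3.3 applies with
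$$\bar A=\sqrt{C_+}\,(\varepsilon_{\rm stat}+\varepsilon_{\rm app}),\qquad\bar B=\sqrt{C_\star}\,(\varepsilon_{\rm stat}+\varepsilon_{\rm app}).$$

These constants are half of those in Theorem 5.6 of [1].

### 5.2 Sample complexity

As in [1], assume $\|\phi_z\|\le L$ for all $z$ and $\Sigma_t\succeq\mu I$ for all $t$, with $\mu>0$. Set $\kappa:=L^2/\mu$ and $\alpha:=1/(4L^2)$. Their critic continues a single trajectory under $\pi^t$ as follows.

1. **Sampling.** Repeat $RK$ times: take $m$ transitions, record the current pair $z$, and compute its label $y$ from the next $H$ transitions.
2. **Regression.** Split the samples into $R$ consecutive blocks of size $K$. On each block, start from $w^{[0]}=0$ and iterate $w^{[k]}=w^{[k-1]}-\alpha(x_k^\top w^{[k-1]}-y_k)x_k$, where $x_k=\phi_{z_k}$. Output the average of the iterates with $K/2<k\le K$.
3. **Selection.** Let $\widehat\Sigma$ be the mean of $\phi_z\phi_z^\top$ over all $RK$ samples. Around each output, take the smallest closed $\|\cdot\|_{\widehat\Sigma}$-ball containing more than $R/2$ outputs. Return as $w_t$ an output whose ball has the least radius.

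**Obstacle 1: the dimension factor.** A direct recursion for the mean squared distance to the optimum multiplies the label variance by $\kappa$, whereas the theorem needs $d$.

*Our approach.* We fix the final time and multiply the SGD contractions backwards from $I$. The influence of each sample is bounded by the decrease it causes in the squared Frobenius norm of this product. These decreases sum to at most $d$.

**Lemma 5.3 (SGD on independent samples).** Let $(z_k,y_k)_{k\le K}$ be independent copies of $(z,y)$, where $z\sim\nu$, $\Sigma:=\mathbb E_\nu[\phi\phi^\top]\succeq\mu I$ and $\mathbb E[y^2\mid z]\le\sigma^2$. Write $\mathbb E[y\mid z]=\phi_z^\top u+r(z)$ with $\mathbb E_\nu[r\phi]=0$. The output $\bar w$ of Step 2 satisfies
$$\mathbb E\|\bar w-u\|_\Sigma^2\le\frac{8\Gamma}{K},\qquad\Gamma:=d\sigma^2+\kappa\|r\|_\nu^2+4\kappa\sigma^2e^{-K/(8\kappa)}.$$

**Obstacle 2: dependent samples.** The SGD runs and $\widehat\Sigma$ all come from one trajectory.

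*Our approach.* We compare that trajectory with an independent sample, entry by entry. An altered entry spoils at most one run and changes $\widehat\Sigma$ very little, so it is enough to count the altered entries.

**Lemma 5.4 (LFA critic).** There is a universal constant $C$ with the following property. Fix a policy $\pi^t$ with approximation error at most $\varepsilon_{\rm app}$, a starting state, and $\varepsilon_{\rm stat},\delta\in(0,1)$. Suppose (6) holds at accuracy $\varepsilon_{\rm stat}$ and
$$K\ge C\left(\frac{dHt_{\rm mix}+\kappa\varepsilon_{\rm app}^2}{\varepsilon_{\rm stat}^2}+\kappa\log\frac{dH}{\varepsilon_{\rm stat}}\right),\qquad m\ge t_{\rm mix}\lceil\log_2(600K)\rceil,\qquad R\ge\log\frac3\delta .$$
Then $\|w_t-w_t^\star\|_{\Sigma_t}\le\varepsilon_{\rm stat}$ with probability at least $1-\delta$.

**Theorem 5.5 (LFA sample complexity).** Suppose Assumption 5.1, the feature bounds above, and the mismatch and step-size conditions of Lemma 3.3(i) hold. Put $\Lambda:=\bar\chi\sqrt{C_+}+\sqrt{C_\star}$, and let $\varepsilon,\delta\in(0,1)$ with $\varepsilon\ge8\Lambda\varepsilon_{\rm app}$. Run PMD for the $T$ iterations in (5), using the critic of Lemma 5.4 at accuracy $\varepsilon_{\rm stat}=\varepsilon/(8\Lambda)$ and confidence $\delta/T$. Then $\Delta_T\le\varepsilon$ with probability at least $1-\delta$, and
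$$N=\widetilde O\!\left(\frac{d\,t_{\rm mix}^3\,\bar\chi\,(\bar\chi^2C_++C_\star)}{\varepsilon^2}+\frac{L^2}{\mu}\,t_{\rm mix}\,\bar\chi\right)$$
transitions of a single trajectory suffice. The only dependence on $\delta$ is one factor $\log(3T/\delta)$.

## 6 Conclusion

Given the standard actor recursion, the sample complexity theorems of [1] need only a moment bound for one rollout, a telescoping sum for SGD, and concentration for a nearly independent sample. Lemma 5.3 uses nothing about MDPs, so it also applies to other critics that regress on labels with a bounded conditional second moment.

## Supplementary Material

**Organization.** Appendices A, B and C prove the results of Sections 3, 4 and 5. Besides (4), they quote only textbook facts on Markov chains and couplings, and the inequalities of Hoeffding, Bernstein and Golden–Thompson. The proof in [1] also uses these tools.

In any inner product space, finite sums satisfy
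$$\Bigl\|\sum_kv_k\Bigr\|^2\le2\sum_k\Bigl\langle v_k,\sum_{j\ge k}v_j\Bigr\rangle,\tag{7}$$
because the right side exceeds the left by $\sum_k\|v_k\|^2$. We use this for both the labels and SGD.

## A Preliminaries

### A.1 Proof of Fact 3.2 (Uniform mixing)

Let $\beta_\pi(k):=\max_{s,s'}\|P_\pi^k(\cdot\mid s)-P_\pi^k(\cdot\mid s')\|_{\rm TV}$. This quantity is submultiplicative in $k$ and decreases to zero. It lies between $\max_s\|P^k_\pi(\cdot\mid s)-d^\pi\|_{\rm TV}$ and twice that maximum [17, Theorem 4.9 and Lemmas 4.10–4.11].

It is also continuous in $\pi$, and the set of policies is compact. By Dini's theorem the convergence is uniform, so $t_{\rm mix}$ exists. Since $\beta_\pi(t_{\rm mix})\le1/2$, submultiplicativity gives (1). Finally, $d^\pi$ is positive and is a uniform limit of continuous functions of $\pi$, so it is bounded away from zero. ∎

### A.2 Proof of Lemma 3.3 (Master recursion)

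Let $G_s:=\langle\tilde Q_s^t,\pi^t_s-\pi^{t+1}_s\rangle$, which is nonnegative by (4) with $p=\pi^t_s$. Using (3), then (4) with $p=\pi^\star_s$, and then $d^\star\le\bar\chi d^{t+1}$ together with (3), we obtain
$$\begin{aligned}
\Delta_t-\bar B&\le\mathbb E_{d^\star}\langle\tilde Q^t_s,\pi^t_s-\pi^\star_s\rangle
\le\mathbb E_{d^\star}G_s+\frac{D^\star_t-D^\star_{t+1}}{\eta_t}\\
&\le\bar\chi(\Delta_t-\Delta_{t+1}+\bar A)+\frac{D^\star_t-D^\star_{t+1}}{\eta_t}.
\end{aligned}$$
Put $E:=\bar\chi\bar A+\bar B$. Since $1/\eta_t\le(1-1/\bar\chi)/\eta_{t-1}$, rearranging gives
$$\Psi_{t+1}-E\le(1-1/\bar\chi)(\Psi_t-E).$$
Iterating and using $\Delta_T\le\Psi_T$ proves (i).

For (ii), Fact 3.2 gives $1\le\chi<\infty$. The conditions of (i) hold with $\bar\chi=\chi+\zeta$ from some time on. Apply (i) from that time and take $t$-th roots. ∎

## B Proofs in the tabular setting

### B.1 Proof of Lemma 4.2 (Labels)

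Let $g_k:=c(z_k)-\rho(\pi)$, so $|g_k|\le1$. For $k\ge1$, applying (1) after the first transition gives
$$|\mathbb E[g_k\mid z_0]|\le2^{-\lfloor(k-1)/t_{\rm mix}\rfloor}\le2^{1-k/t_{\rm mix}}.$$
The last bound also holds for $k=0$. Since $1-2^{-1/t_{\rm mix}}\ge1/(2t_{\rm mix})$,
$$\sum_{k\ge j}|\mathbb E[g_k\mid z_0]|\le4t_{\rm mix}2^{-j/t_{\rm mix}}\qquad(j\ge0).\tag{8}$$

The label is a difference of two numbers in $[0,\tau]$, so $|Y|\le\tau$. Write $Y=\sum_k\omega_kc(z_k)$, with $\omega_k=0$ for $k\ge H$. The weights lie in $[-3,1]$, equal $1$ for $k<\tau$, and satisfy $\sum_k\omega_k=0$ and $\sum_k|\omega_k|=2\tau$. In particular, $Y=\sum_k\omega_kg_k$.

The bias equals $\sum_{k\ge\tau}(\omega_k-1)\mathbb E[g_k\mid z_0]$, so (8) with $j=\tau$ gives its bound. By (7), the Markov property, and (8) with $j=0$,
$$\mathbb E[Y^2\mid z_0]\le2\sum_k|\omega_k|\cdot3\cdot4t_{\rm mix}=48\tau t_{\rm mix}\le36Ht_{\rm mix}.\qquad∎$$

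### B.2 Proof of Lemma 4.3 (Tabular critic)

**State values.** Average Lemma 4.2 over the first action. A label started at $s$ has mean within $\varepsilon_Q/3$ of $h^\pi(s)$, variance at most $36Ht_{\rm mix}$, and absolute value at most $\tau$. By Bernstein's inequality, the mean of $B$ labels deviates from its expectation by more than $\varepsilon_Q/3$ with probability at most
$$2\exp\left(-\frac{B\varepsilon_Q^2/9}{72Ht_{\rm mix}+4\tau\varepsilon_Q/9}\right)\le\frac{\delta}{2|\mathcal S|}.$$
Clipping cannot increase the error, because $|h^\pi|\le2t_{\rm mix}$. Hence $\|\hat h-h^\pi\|_\infty\le2\varepsilon_Q/3$ with probability at least $1-\delta/2$.

**One-step averages.** Condition on $\hat h$. By Hoeffding's inequality, $\frac1n\sum_j\hat h(s_j')$ deviates from $P(\cdot\mid s,a)\hat h$ by more than $\varepsilon_Q/3$ with probability at most
$$2\exp\left(-\frac{n\varepsilon_Q^2}{72t_{\rm mix}^2}\right)\le\frac{\delta}{2|\mathcal S||\mathcal A|}.$$
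A union bound and (2) now prove the lemma, with $b(s)=\rho(\pi)-\hat\rho_s$. ∎

### B.3 Proof of Theorem 4.4 (Tabular sample complexity)

Apply Lemma 4.3 to each call, conditionally on the past. With probability at least $1-\delta$, all $T$ critics are $\varepsilon_Q$-accurate. By Theorem 4.1 the error floor is then $2(\bar\chi+1)\varepsilon_Q=\varepsilon/2$, so $\Delta_T\le\varepsilon$. With the smallest admissible parameters, $N=T(|\mathcal S|BH+|\mathcal S||\mathcal A|n)$ has the stated order. ∎

## C Proofs under linear function approximation

### C.1 Proof of Theorem 5.2 (LFA linear convergence)

Subtracting the conditional mean given $s$ is an orthogonal projection in $L^2(\nu^t)$. Therefore
$$\|e^t\|_{\nu^t}\le\|\tilde Q^t-Q^t\|_{\nu^t}\le\varepsilon_{\rm stat}+\varepsilon_{\rm app}.$$
Cauchy–Schwarz gives $A_t\le\sqrt{C_+}\|e^t\|_{\nu^t}$ and $B_t\le\sqrt{C_\star}\|e^t\|_{\nu^t}$. ∎

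### C.2 Proof of Lemma 5.3 (SGD on independent samples)

Set $\theta_k:=w^{[k]}-u$, $M_k:=I-\alpha x_kx_k^\top$ and $\xi_k:=(y_k-x_k^\top u)x_k$. Then $\theta_k=M_k\theta_{k-1}+\alpha\xi_k$ and $\mathbb E\xi_k=0$. Fix $k>K/2$, and let $V_j:=M_k\cdots M_{j+1}$, with $V_k=I$. Unrolling gives
$$\theta_k=-V_0u+\alpha\sum_{j=1}^kV_j\xi_j .$$

**Telescoping.** Every matrix $V$ with $d$ columns satisfies
$$\|VM_j\|_F^2=\|V\|_F^2-\alpha(2-\alpha\|x_j\|^2)\|Vx_j\|^2\le\|V\|_F^2-\alpha\|Vx_j\|^2 .$$
Take $V=V_j$ and sum over $j$. Since $V_jM_j=V_{j-1}$, every sample path satisfies
$$\alpha\sum_{j=1}^k\|V_jx_j\|^2\le\|I\|_F^2=d.\tag{9}$$
Taking instead $V=v^\top$ for a fixed vector $v$ gives $\mathbb E\|M_jv\|^2\le(1-\alpha\mu)\|v\|^2$. By independence,
$$\mathbb E\|V_jv\|^2\le(1-\alpha\mu)^{k-j}\|v\|^2.\tag{10}$$

**One iterate.** For $i<j$, the centered vector $\xi_i$ is independent of $(V_i,V_j,\xi_j)$. The terms $V_j\xi_j$ are therefore orthogonal in $L^2$. Moreover, $V_j$ is independent of $(z_j,y_j)$, and
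$$\mathbb E[(y_j-x_j^\top u)^2\mid z_j]=\operatorname{Var}(y_j\mid z_j)+r(z_j)^2\le\sigma^2+r(z_j)^2.$$
Use (9) for the $\sigma^2$ part and (10) for the $r^2$ part:
$$\mathbb E\Bigl\|\sum_jV_j\xi_j\Bigr\|^2\le\sum_j\mathbb E\bigl[(\sigma^2+r(z_j)^2)\|V_jx_j\|^2\bigr]\le\frac{d\sigma^2+\kappa\|r\|_\nu^2}{\alpha}.$$
Since $\phi^\top u$ is an orthogonal projection of $y$, we have $\|u\|^2\le\sigma^2/\mu=4\alpha\kappa\sigma^2$. As $\alpha\mu=1/(4\kappa)$, (10) gives $\mathbb E\|V_0u\|^2\le4\alpha\kappa\sigma^2e^{-K/(8\kappa)}$. Combining the two bounds yields $\mathbb E\|\theta_k\|^2\le2\alpha\Gamma$.

**Averaging.** For $j\ge k$, we have $\mathbb E[\theta_j\mid\theta_k]=(I-\alpha\Sigma)^{j-k}\theta_k$. Also $\Sigma\sum_{i=0}^{l}(I-\alpha\Sigma)^i\preceq I/\alpha$ for every $l$. Apply (7) in the $\Sigma$-inner product to the $q=\lceil K/2\rceil$ averaged iterates:
$$\mathbb E\|\bar w-u\|_\Sigma^2\le\frac{2}{\alpha q^2}\sum_{K/2<k\le K}\mathbb E\|\theta_k\|^2\le\frac{4\Gamma}{q}\le\frac{8\Gamma}{K}.\qquad∎$$

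### C.3 Proof of Lemma 5.4 (LFA critic)

Drop the index $t$, and write $\epsilon:=\varepsilon_{\rm stat}$. Condition (6) implies $H\ge\max\{8,t_{\rm mix}\}$, so $K\ge C\kappa\log(8d)$.

We use one counting bound twice. Suppose $J$ is a sum of indicators whose conditional probabilities, given the earlier indicators, are at most constants $p_l$ with $\sum_lp_l\le R/600$. Then $\mathbb Ee^{5J}\le\prod_l(1+150p_l)\le e^{R/4}$, so Markov's inequality gives
$$\Pr(J\ge R/4)\le e^{-R}.\tag{11}$$

**Coupling.** Call a sample $(z,y)$ *ideal* if $z\sim\nu$ and $y$ is the label of a rollout from $z$. By (1), each real sample has a conditional law, given the earlier ones, within $1/(600K)$ of the ideal law in total variation.

Generate the real and ideal samples successively, each time from a maximal coupling of these two laws. The ideal samples are independent, because their conditional law is always the same. Each real sample differs from its ideal partner with conditional probability at most $1/(600K)$. By (11), except with probability $e^{-R}$,

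(a) fewer than $R/4$ real samples differ from their ideal partners.

**Ideal runs.** Define $u$ and $r$ as in Lemma 5.3 for an ideal sample. The label bias is at most $\epsilon/3$. Projecting it onto the span of the features and onto the orthogonal complement gives
$$\|u-w^\star\|_\Sigma\le\epsilon/3,\qquad\|r\|_\nu\le\varepsilon_{\rm app}+\epsilon/3.\tag{12}$$
By Lemma 4.2, Lemma 5.3 applies with $\sigma^2=36Ht_{\rm mix}\le36H^2$. For $C\ge16$, the three terms of $8\Gamma/K$ are at most $288\epsilon^2/C$, $18\epsilon^2/C$ and $1152\epsilon^2/C$. Choose $C$ so that their sum is at most $(\epsilon/12)^2/600$. The ideal runs are independent, so by Markov's inequality and (11), except with probability $e^{-R}$,

(b) fewer than $R/4$ ideal runs have $\|\bar w-u\|_\Sigma>\epsilon/12$.

**Ideal covariance.** For the ideal samples, let $X_l:=\Sigma^{-1/2}x_lx_l^\top\Sigma^{-1/2}$ and $W_l:=X_l-I$. Since $0\preceq X_l\preceq\kappa I$ and $\mathbb EX_l=I$, we have $\|W_l\|_{\rm op}\le\kappa$ and $\mathbb EW_l^2\preceq\kappa I$.

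For $\lambda=\pm1/(4\kappa)$, the bound $e^a\le1+a+a^2$ on $[-1,1]$ gives $\mathbb Ee^{\lambda W_l}\preceq e^{1/(16\kappa)}I$. The Golden–Thompson inequality states that $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric $U,V$. Applying it to one independent summand at a time gives
$$\mathbb E\operatorname{tr}e^{\lambda\sum_lW_l}\le d\,e^{RK/(16\kappa)}.$$
By Markov's inequality for both signs, except with probability $2d\,e^{-RK/(16\kappa)}\le e^{-R}$,

(c) $\bigl\|\frac1{RK}\sum_lX_l-I\bigr\|_{\rm op}\le1/2$.

**Selection.** Events (a), (b) and (c) hold together with probability at least $1-3e^{-R}\ge1-\delta$. Work on their intersection. Altering one sample changes the average in (c) by at most $\kappa/(RK)$ in operator norm. By (a), the total change is at most $1/4$, so
$$\tfrac14\Sigma\preceq\widehat\Sigma\preceq\tfrac74\Sigma .$$
By (a) and (b), more than half of the real outputs lie within $\epsilon/12$ of $u$ in $\|\cdot\|_\Sigma$. They therefore lie within $\gamma:=\sqrt7\,\epsilon/24$ of $u$ in $\|\cdot\|_{\widehat\Sigma}$.

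In Step 3, each of these outputs has a ball of radius at most $2\gamma$. The selected output $w$ then also has a ball of radius at most $2\gamma$. That ball contains one of these outputs, because two strict majorities intersect. Hence $\|w-u\|_{\widehat\Sigma}\le3\gamma$, and so $\|w-u\|_\Sigma\le6\gamma<2\epsilon/3$. Adding the first bound in (12) completes the proof. ∎

### C.4 Proof of Theorem 5.5 (LFA sample complexity)

Lemma 5.4 holds for every starting state, so it applies to each call conditionally on the past. With probability at least $1-\delta$, all $T$ calls have statistical error at most $\varepsilon_{\rm stat}$. Since $\varepsilon_{\rm app}\le\varepsilon_{\rm stat}$, Theorem 5.2 bounds the error floor by $2\Lambda\varepsilon_{\rm stat}=\varepsilon/4$. Thus $\Delta_T\le\varepsilon$.

The total number of transitions is $N=TRK(m+H)$. The smallest admissible parameters satisfy
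$$R=\Bigl\lceil\log\frac{3T}{\delta}\Bigr\rceil,\qquad m+H=\widetilde O(t_{\rm mix}),\qquad K=\widetilde O\Bigl(\frac{d\,t_{\rm mix}^2\Lambda^2}{\varepsilon^2}+\kappa\Bigr),$$
and only $R$ depends on $\delta$. Since $T=\widetilde O(\bar\chi)$ and $\Lambda^2\le2(\bar\chi^2C_++C_\star)$, the stated bound follows. ∎
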